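\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbr}{\mathbb R}
\newcommand{\St}{\textup{St}}
\newcommand{\tF}{\textup{F}}
\newcommand{\tin}{\textup{in}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sT}{\mathsf T}
\newcommand{\veps}{\varepsilon}
\renewcommand{\d}{\textup{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
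\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A diameter criterion for consensus on Stiefel manifolds]{An order-sharp diameter criterion for the consensus of Kuramoto networks on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close the initial frames of the Kuramoto model on the Stiefel manifold $\St(p,n)$ must be for consensus to emerge on every connected undirected network. Ha, Kang and Kim showed that, for identical frequencies, a Frobenius diameter below $\sqrt2$ suffices. Let $\cD_j$ be the largest Frobenius diameter of the frames restricted to a $j$-dimensional subspace of $\bbr^p$. We prove that $\sum_j j^{-3/2}\cD_j\le 1/1200$ also suffices. For $n>p$, this is the best condition on $\cD_1,\dots,\cD_p$ up to an absolute constant: below any diameter profile whose sum is large, we construct initial data and an unweighted graph for which consensus fails. When $n=p+1$, the failure occurs on an open set, and it persists for heterogeneous frequencies at strong coupling and for small inertia. As a consequence, for $n>p$ and $2\le q\le\infty$, the critical diameter in the Schatten $q$-norm has order $1/\min\{q,\log(p+1)\}$, whereas it is at least $\sqrt2$ for $n=p$.
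\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The Kuramoto model \cite{Ku} has been extended from the circle to spheres and matrix groups \cite{Lo}, and related consensus protocols are used on general Riemannian manifolds \cite{TAV}. On a curved state space, the outcome depends on both the network and the initial data. It is therefore useful to know conditions on the initial data alone which force consensus on every connected network. The classical example is containment in an open hemisphere \cite{LS}. In this paper, we look for the corresponding condition on the Stiefel manifold
\[
\St(p,n):=\{S\in M_{n,p}(\bbr):S^\top S=I_p\},\qquad 1\le p\le n.
\]
The first-order model of \cite{MTG,HKK} for an ensemble $\cS=(S_1,\dots,S_N)$ is
\begin{equation}\label{A-1}
\dot S_i=S_i\Xi_i+\frac{\kappa}{N}\sum_{k=1}^Na_{ik}\big(S_k-S_i\sym(S_i^\top S_k)\big),\qquad S_i(0)=S_i^\tin\in\St(p,n).
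\end{equation}
Here $\kappa>0$, the frequencies $\Xi_i$ are skew-symmetric $p\times p$ matrices, and the weights $a_{ik}=a_{ki}\ge0$ define a connected graph. The ensemble is homogeneous if all $\Xi_i$ coincide. It exhibits \emph{complete consensus} if its Frobenius diameter $\cD(\cS(t)):=\max_{i,k}\|S_i(t)-S_k(t)\|_\tF$ tends to zero.

Ha, Kang and Kim \cite[Theorem 1.1]{HKK} showed that a homogeneous ensemble exhibits complete consensus whenever
\begin{equation}\label{A-2}
\cD(\cS^\tin)<\sqrt2 .
\end{equation}
The number $\sqrt2$ cannot be raised uniformly in $(p,n)$: a regular simplex in $\St(1,n)$ is an equilibrium of the all-to-all model, and its diameter is $\sqrt{2+2/n}$. However, the norm leaves much room. The manifold has diameter $2\sqrt p$, and \eqref{A-2} allows a typical column to vary only by $\cO(p^{-1/2})$. On the orthogonal group $\St(p,p)$, one may replace the Frobenius norm by the operator norm (Remark \ref{R2.1}; see \cite{QN} for this condition in the Lohe matrix model). On the sphere $\St(1,n)$, the two norms agree. One might expect the operator norm to be enough in all intermediate cases. We show that this already fails for $n=p+1$, and we find the condition which takes its place.

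\begin{definition}\label{D1.1}
Let $\cS\in\St(p,n)^N$.
\begin{enumerate}
\item For $1\le j\le p$, the \emph{$j$-th diameter} of $\cS$ is
\[
\cD_j(\cS):=\max_{Y\in\St(j,p)}\ \max_{i,k}\|(S_i-S_k)Y\|_\tF .
\]
Thus $\cD_1$ is the diameter in the operator norm, and $\cD_p=\cD$.
\item A \emph{diameter profile} is a sequence $0<\Delta_1\le\dots\le\Delta_p$ for which $\Delta_j/\sqrt j$ is nonincreasing.
\end{enumerate}
\end{definition}

The diameters of any ensemble outside consensus form a diameter profile. Our first result is a sufficient framework which involves neither the dimensions nor the network.

\begin{theorem}\label{T1.1}
Suppose that the network is connected, and that the frequencies and initial data satisfy
\begin{equation}\label{A-3}
\Xi_i\equiv\Xi,\qquad \sum_{j=1}^p\frac{\cD_j(\cS^\tin)}{j^{3/2}}\le\frac1{1200}.
\end{equation}
Then the solution to \eqref{A-1} reaches complete consensus at an exponential rate, and $\cD_j(\cS(t))\le3\cD_j(\cS^\tin)$ for all $j$ and $t\ge0$.
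\end{theorem}

Section \ref{sec:3} contains the proof. Condition \eqref{A-3} does not recover the constant in \eqref{A-2}, but it admits Frobenius diameters of order $\sqrt p/\log p$. Our second result shows that, for $n>p$, only its constant can be improved. We write $\|\Xi\|_\infty:=\max_i\|\Xi_i\|_\tF$.

\begin{theorem}\label{T1.2}
There is an absolute constant $C_*$ with the following property. Suppose that $n>p$ and that a diameter profile satisfies
\begin{equation}\label{A-4}
\sum_{j=1}^p\frac{\Delta_j}{j^{3/2}}\ge C_* .
\end{equation}
Then there exist a connected graph with $a_{ik}\in\{0,1\}$, a nonempty set $\cU\subset\St(p,n)^N$ and $\eta>0$ such that every solution to \eqref{A-1} with $\cS^\tin\in\cU$ and $\|\Xi\|_\infty\le\eta\kappa$ satisfies
\begin{equation}\label{A-5}
\cD_j(\cS^\tin)<\Delta_j\quad(1\le j\le p),\qquad \liminf_{t\to\infty}\cD_1(\cS(t))\ge\sqrt2 .
\end{equation}
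If $n=p+1$, the set $\cU$ is open.
\end{theorem}

The construction is given in Section \ref{sec:4}. For $n\ge p+2$, the set $\cU$ must have measure zero (Theorem \ref{T2.1}), so the last assertion cannot be extended.

The two theorems determine the order of the critical diameter in every Schatten norm between the Frobenius and operator norms. Let $\rho_q(p,n)$ be the supremum of all $r$ such that, on every connected network, every homogeneous ensemble with initial Schatten $q$-diameter below $r$ exhibits complete consensus.

\begin{corollary}\label{C1.1}
For $n>p\ge1$ and $2\le q\le\infty$, we have
\[
\frac{1}{2400\min\{q,\log(p+1)\}}\le\rho_q(p,n)\le\frac{eC_*}{\min\{q,\log(p+1)\}} .
\]
\end{corollary}

Thus there is a dimension-free threshold exactly when $q$ is finite. In contrast, $\rho_q(p,p)\ge\sqrt2$ for all $q$.

The example also applies to the second-order model of \cite{HKK}, with mass $m>0$ and friction $\gamma>0$:
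\begin{equation}\label{A-6}
\begin{aligned}
m\ddot S_i={}&-mS_i\dot S_i^\top\dot S_i-\gamma\dot S_i+S_i\Xi_i+\frac m\gamma\big(2\dot S_i\Xi_i-S_i\Xi_iS_i^\top\dot S_i+S_i\dot S_i^\top S_i\Xi_i\big)\\
&+\frac\kappa N\sum_{k=1}^Na_{ik}\big(S_k-S_i\sym(S_i^\top S_k)\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{T1.3}
In Theorem \ref{T1.2}, one can choose $\cU$ and $\eta$ so that \eqref{A-5} also holds for every solution to \eqref{A-6} with tangent initial velocities and
\[
\cS^\tin\in\cU,\qquad \max_i\|\dot S_i^\tin\|_\tF\le\frac\kappa\gamma,\qquad\|\Xi\|_\infty\le\eta\kappa,\qquad m\kappa\le\eta\gamma^2 .
\]
\end{theorem}

This is proved in Section \ref{sec:5}. On our graphs, therefore, the asymptotic diameter does not become small in the regime $\kappa\to\infty$, $m\kappa\to0$, which was studied in \cite{HKK} for nearly uniform weights.

We next discuss related work. Kim and Shim \cite{KS} improved the heterogeneous result of \cite{HKK} for nearly uniform separable weights, again under a Frobenius condition. Chen, Garcia, Hong and Shahrampour \cite{CGHS} obtained local linear rates for the discrete-time model, in Frobenius neighborhoods that depend on the graph. We are not aware of a published result that identifies the network-independent condition for $1<p<n$.

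Several of our tools come from harmonic analysis. The sum in \eqref{A-3} is an ensemble version of the Matsaev norm $\sum_js_j(X)/j$, which governs triangular truncation \cite{GK}. Lemma \ref{L3.1} adapts the Bellman function with a parameter from the matrix Carleson embedding theorems of Nazarov, Pisier, Treil and Volberg \cite{NPTV} and of Culiuc and Treil \cite{CT}. Averaging over one coordinate sign change at a time, as in Lemma \ref{L4.3}, is a device used for matrix paraproducts by Mei \cite{Mei}. The trapping of a cycle along a noncontractible loop is the obstruction studied by Markdahl \cite{Ma}. The main task in our construction is to make the flow create such a loop from data in a small contractible set.

Section \ref{sec:2} collects basic facts about the model. Sections \ref{sec:3} and \ref{sec:4} treat the sufficient framework and the example, and Section \ref{sec:5} adds inertia. Section \ref{sec:6} lists remaining questions. Two longer proofs are placed in the appendices.

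\medskip
\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sym X:=(X+X^\top)/2$. For an $N$-tuple of matrices, $|\cdot|_\infty$ is the largest Frobenius norm of its entries. The reflection along $v\neq0$ is $H_v:=I-2vv^\top/|v|^2$, and $X^{\oplus J}$ is the direct sum of $J$ copies of $X$.

\section{Preliminaries}\label{sec:2}

In this section, we fix the norms, write the model as a heat equation on the graph, and recall what is known about its global behavior.

\subsection{Norms on the Stiefel manifold}

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of a matrix $X$, continued by zeros, and put
\[
\|X\|_{(j)}:=\big(s_1(X)^2+\dots+s_j(X)^2\big)^{1/2}.
\]
This is a norm, and Ky Fan's principle gives $\cD_j(\cS)=\max_{i,k}\|S_i-S_k\|_{(j)}$. Moreover,
\begin{equation}\label{B-1}
\sqrt j\,s_j(X)\le\|X\|_{(j)}\le\min\{\|X\|_\tF,\sqrt j\|X\|\},\qquad\|AXB\|_{(j)}\le\|A\|\|X\|_{(j)}\|B\| .
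\end{equation}
For $S,V\in\St(p,n)$, we have
\begin{equation}\label{B-2}
\sym(V^\top S)=I_p-\tfrac12(S-V)^\top(S-V).
\end{equation}
If $X,Y\in\St(p,n)$ and $Z=X+Y$ has rank $p$, we call the polar factor $X\#Y:=Z(Z^\top Z)^{-1/2}$ their \emph{midpoint}.

\subsection{The homogeneous model}

If $\Xi_i\equiv\Xi$, the substitution $S_i\mapsto S_ie^{-t\Xi}$ removes the frequency and preserves every $\cD_j$. With $w_{ik}:=\kappa a_{ik}/N$, the homogeneous model becomes
\begin{equation}\label{B-3}
\dot S_i=\Phi_i(\cS):=\sum_kw_{ik}\big(S_k-S_i\sym(S_i^\top S_k)\big).
\end{equation}
This flow commutes with left and right multiplication by constant orthogonal matrices. On $\St(p,n)^N$, we have
\[
\Phi=-\tfrac12\operatorname{grad}\cV,\qquad\cV(\cS):=\tfrac12\sum_{i,k}w_{ik}\|S_i-S_k\|_\tF^2 .
\]

A \emph{field} is a scalar, vector or matrix valued function $u_i(t)$ of a vertex and of time. We set
\[
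(\cL u)_i:=\sum_kw_{ik}(u_k-u_i),\qquad\Box:=\partial_t-\cL ,
\]
and we let $(\nabla u)_i$ be the vertical stack of the $N$ blocks $\sqrt{w_{ik}/2}\,(u_k-u_i)$. Expanding the product gives
\begin{equation}\label{B-4}
\Box(X^\top Y)=(\Box X)^\top Y+X^\top\Box Y-2(\nabla X)^\top\nabla Y .
\end{equation}
By \eqref{B-2}, system \eqref{B-3} is the same as
\begin{equation}\label{B-5}
\Box S=SQ,\qquad Q:=(\nabla S)^\top\nabla S\succeq0,\qquad\text{and}\qquad\sum_i\tr Q_i=\cV .
\end{equation}

Given a time $T$ and a vertex $i_0$, the numbers $\mu_i(t):=(e^{(T-t)\cL})_{i_0i}$ form a probability vector for $0\le t\le T$. Differentiating $e^{(T-t)\cL}u(t)$ yields Duhamel's formula for $C^1$ fields:
\begin{equation}\label{B-6}
u_{i_0}(T)=\sum_i\mu_i(0)u_i(0)+\langle\Box u\rangle,\qquad\langle u\rangle:=\int_0^T\sum_i\mu_i(t)u_i(t)\,\d t .
\end{equation}

\begin{lemma}\label{L2.1}
Let $\cS$ solve \eqref{B-3} on a connected network, and let $V\in\St(p,n)$ and $r<\sqrt2$.
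\begin{enumerate}
\item If $\|S_i(t)-V\|\le r$ for all $i$ and $t\ge0$, then all $S_i$ converge exponentially to a common frame.
\item If $\|S_i^\tin-V\|_\tF\le r$ for all $i$, then $\|S_i(t)-V\|_\tF\le r$ for all $i$ and $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{B-2} and \eqref{B-5}, $\frac{\d}{\d t}\sum_i\tr(V^\top S_i)\ge(1-r^2/2)\cV$. Hence the nonincreasing function $\cV$ is integrable and tends to zero. Let $\bar S$ be the arithmetic mean of the frames, and let $\varrho^2:=\sum_i\|S_i-\bar S\|_\tF^2$. Then $\varrho\to0$. If $\lambda>0$ is the spectral gap of $-\cL$, then \eqref{B-5} gives $\dot\varrho\le-\lambda\varrho+C\varrho^2$ and $\|\dot{\bar S}\|_\tF\le C\varrho^2$. This proves exponential convergence.

(2) As long as all $\|S_i-V\|_\tF\le\sqrt2$, we have $\Box\|S-V\|_\tF^2=-2\tr(\sym(V^\top S)Q)\le0$. The assertion follows from \eqref{B-6} and continuity.
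\end{proof}

\begin{lemma}\label{L2.2}
Two coupled agents starting from $X$ and $Y$ converge to $X\#Y$, provided that $X+Y$ has rank $p$.
\end{lemma}

\begin{proof}
We may take $w_{12}=1$. The mean $Z$ of the two frames satisfies
\[
\dot Z=2Z(I-Z^\top Z),\qquad(S_1-S_2)^\top(S_1-S_2)=4(I-Z^\top Z).
\]
The singular vectors of $Z$ stay fixed. Its singular values solve $\dot s=2s(1-s^2)$ with $s(0)>0$, so they tend to one.
\end{proof}

\subsection{Previous results}

Almost global consensus was proved in \cite{MTG} for $p\le\frac23n-1$. The optimal range is due to McRae and Boumal. We use it only for comparison.

\begin{theorem}[{\cite[Corollary 1]{MB}}]\label{T2.1}
If $n\ge p+2$ and the network is connected, then almost every solution to \eqref{B-3} exhibits complete consensus.
\end{theorem}

\begin{remark}\label{R2.1}
In two elementary cases, for which we claim no novelty, the operator norm suffices.

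(i) Let $n=p$ and $\cD_1(\cS^\tin)<\sqrt2$. Put $A_i:=(S_1^\tin)^\top S_i$ and $c(t):=\min_{i,|x|=1}x^\top A_ix$, so that $c(0)>0$. Suppose that $0<c<1$, and let $s:=\sqrt{1-c^2}$. At a minimizer $(i,x)$, we have $A_ix=cx+sy$ and $A_i^\top x=cx-sy$ with a unit vector $y\perp x$. Hence
\[
2x^\top\dot A_ix=\sum_kw_{ik}\big[s^2(x^\top A_kx+y^\top A_ky)-cs(y^\top A_kx-x^\top A_ky)\big]\ge0,
\]
because $x^\top A_kx,\,y^\top A_ky\ge c$, which forces $|y^\top A_kx|,|x^\top A_ky|\le s$. Thus $c$ is nondecreasing, and Lemma \ref{L2.1} gives consensus.

(ii) For $a_{ik}\equiv1$ and any $(p,n)$, equation \eqref{B-5} gives $\dot\cD_1\le-\kappa\cD_1(1-\cD_1)$ almost everywhere. So $\cD_1(\cS^\tin)<1$ suffices for the all-to-all network.
\end{remark}

\section{A sufficient framework for complete consensus}\label{sec:3}

In this section, we prove Theorem \ref{T1.1}. The argument has three steps.

\medskip
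\noindent$\bullet$ Step A: We prove a Carleson-type estimate for $\Box$ whose constant is logarithmic in an effective rank (Lemma \ref{L3.1}).

\smallskip
\noindent$\bullet$ Step B: We improve it when two different ranks interact (Lemma \ref{L3.2}).

\smallskip
\noindent$\bullet$ Step C: We split the initial data according to their singular values, evolve the pieces by a linear equation, and sum the estimates in a continuity argument.

\medskip
Fix $T$ and $i_0$ as in \eqref{B-6}. For vector fields, we set
\[
\|\zeta\|_T:=\langle|\zeta|^2\rangle^{1/2},\qquad\|f\|_0:=\Big(\sum_i\mu_i(0)|f_i(0)|^2\Big)^{1/2}.
\]
For a continuous matrix field $A$ with $p$ columns, let $M_A$ solve $\Box M_A=A^\top A$ with $M_A(0)=0$. By \eqref{B-6}, $M_A\succeq0$. Given an integer $L\ge2$, we say that $A$ is \emph{$L$-admissible on $[0,T]$} if
\[
\|M_A\|\le1\quad\text{and}\quad\tr M_A\le2^L\qquad\text{at every vertex and every time in }[0,T].
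\]

\begin{lemma}\label{L3.1}
Suppose that $A$ is $L$-admissible and $B$ is $L'$-admissible on $[0,T]$, and let $\Box f=B^\top\zeta$ with $\zeta$ continuous. Then
\[
\|Af\|_T\le15L\|f\|_0+25L^2\|\zeta\|_T .
\]
\end{lemma}

\begin{proof}
Let $G$ be a positive definite $C^1$ matrix field with $G(0)=I$, and put $y:=G^{-1}f$. For every $k$, we have $f_k\cdot y_k\ge2y_i\cdot f_k-y_i^\top G_ky_i$, with equality for $k=i$. Therefore
\[
\Box(f\cdot y)\le2y\cdot\Box f-y^\top(\Box G)y .
\]
Since $f\cdot y\ge0$, formula \eqref{B-6} gives
\begin{equation}\label{C-1}
\langle y^\top(\Box G)y\rangle\le\|f\|_0^2+2\|By\|_T\|\zeta\|_T .
\end{equation}

\noindent$\bullet$ (A rough bound): Take $G=(1+2^{-L}\tr M_A)I+M_B$. Then $|f|\le3|y|$ and $\Box G=2^{-L}\|A\|_\tF^2I+B^\top B$. Absorbing $\|By\|_T$ in \eqref{C-1}, we obtain
\begin{equation}\label{C-2}
\big\langle\|A\|_\tF^2|f|^2\big\rangle^{1/2}\le3\cdot2^{L/2}\big(\|f\|_0+\|\zeta\|_T\big).
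\end{equation}

\noindent$\bullet$ (A resolvent bound): Put $M:=(M_A+M_B)/2$, and take $G=I+\tau M$ with $\tau\in[\frac1{2L^2},\frac12]$. Then $\Box G=\frac\tau2(A^\top A+B^\top B)$. For $y_\tau:=(I+\tau M)^{-1}f$, inequality \eqref{C-1} yields $\frac\tau2\|Ay_\tau\|_T^2\le\|f\|_0^2+\frac2\tau\|\zeta\|_T^2$. Hence
\begin{equation}\label{C-3}
\|Ay_\tau\|_T\le2L\|f\|_0+4L^2\|\zeta\|_T .
\end{equation}

\noindent$\bullet$ (Extrapolation to $\tau=0$): The polynomial $P(\tau):=\sum_{l=0}^L(-\tau M)^lf$ satisfies $P(0)=f$. Since $0\preceq M\preceq I$, we have $|y_\tau-P(\tau)|\le2^{-L-1}|f|$. By \eqref{C-2} and \eqref{C-3},
\[
\|AP(\tau)\|_T\le3L\|f\|_0+5L^2\|\zeta\|_T,\qquad\tfrac1{2L^2}\le\tau\le\tfrac12 .
\]
By the extremal property of the Chebyshev polynomials, a real polynomial of degree at most $L$ which is bounded by one on this interval is bounded at zero by
\[
\frac12\Big[\Big(\frac{L+1}{L-1}\Big)^L+\Big(\frac{L-1}{L+1}\Big)^L\Big]\le5 .
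\]
Applying this to $\tau\mapsto\langle AP(\tau)\cdot Af\rangle$ proves the lemma.
\end{proof}

\begin{lemma}\label{L3.2}
Under the assumptions of Lemma \ref{L3.1}, we have
\[
\|Af\|_T\le15L\|f\|_0+75LL'\|\zeta\|_T .
\]
\end{lemma}

\begin{proof}
By linearity and Lemma \ref{L3.1}, we may assume that $f(0)=0$ and $L'\le L$. Put $z:=Af$, and let $g$ solve $\Box g=A^\top z$ with $g(0)=0$. On fields vanishing at $t=0$, consider the positive semidefinite form
\[
[f,g]:=f_{i_0}(T)\cdot g_{i_0}(T)+2\langle\nabla f\cdot\nabla g\rangle=\langle g\cdot\Box f\rangle+\langle f\cdot\Box g\rangle .
\]
The last equality follows from \eqref{B-4} and \eqref{B-6}. Lemma \ref{L3.1}, applied to the pairs $(B,B)$, $(A,A)$ and $(B,A)$, gives
\[
[f,f]\le50L'^2\|\zeta\|_T^2,\qquad[g,g]\le50L^2\|z\|_T^2,\qquad\|Bg\|_T\le25L'^2\|z\|_T .
\]
By the Cauchy--Schwarz inequality,
\[
\|z\|_T^2=[f,g]-\langle Bg\cdot\zeta\rangle\le(50LL'+25L'^2)\|\zeta\|_T\|z\|_T .\qedhere
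\]
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.1})}: We may assume that $\Xi=0$ and that $\cS^\tin$ is not a consensus state. Put $V:=S_1^\tin$ and $\sigma_j:=\cD_j(\cS^\tin)/\sqrt j$. The sequence $\sigma_j$ is positive and nonincreasing, and $s_j(S_i^\tin-V)\le\sigma_j$ by \eqref{B-1}.

\smallskip
\noindent$\bullet$ (Decomposition): Let $r_0:=0$, and for $\nu\ge1$ let $L_\nu:=2^\nu$ and $r_\nu:=2^{L_\nu}$. For the finitely many $\nu$ with $r_{\nu-1}<p$, set $\lambda_\nu:=\sigma_{r_{\nu-1}+1}$. The indices $\nu\le2$ contribute at most $6\sigma_1$ to $\sum_\nu\lambda_\nu L_\nu$. For $\nu\ge3$, we have $\sum_{r_{\nu-2}\le j<r_{\nu-1}}1/j\ge\frac{\log2}4L_\nu\ge L_\nu/6$, and $\sigma_j\ge\lambda_\nu$ in this range. Therefore
\begin{equation}\label{C-4}
\veps:=\sum_\nu\lambda_\nu L_\nu\le6\sum_{j=1}^p\frac{\sigma_j}j\le\frac1{200}.
\end{equation}
Grouping the terms with $r_{\nu-1}<j\le r_\nu$ in a singular value decomposition, we write
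\begin{equation}\label{C-5}
S_i^\tin-V=\sum_\nu\lambda_\nu X_i^\nu(0),\qquad\|X_i^\nu(0)\|\le1,\qquad\|X_i^\nu(0)\|_\tF^2\le2^{L_\nu}.
\end{equation}
We now regard the solution $S$ as given, and evolve each column of $X^\nu$ by the linear equation
\begin{equation}\label{C-6}
\Box x=S(\nabla S)^\top\nabla x,\qquad x_i(t)\in\bbr^n .
\end{equation}
By \eqref{B-5}, the columns of $S-V$ also solve \eqref{C-6}. Uniqueness gives $S-V=\sum_\nu\lambda_\nu X^\nu$, and so $\nabla S=\sum_\nu\lambda_\nu\nabla X^\nu$.

\smallskip
\noindent$\bullet$ (An energy estimate): Suppose that every $\nabla X^\nu$ is $L_\nu$-admissible on $[0,T]$, and fix $i_0$. Let $x$ solve \eqref{C-6}, and put $f:=S^\top x$. From \eqref{B-4}, \eqref{B-5} and $S^\top S=I$, we find
\[
\Box f=(\nabla S)^\top\zeta,\qquad\zeta:=(\nabla S)f-\nabla x .
\]
Write $f=f^0+\sum_\nu\lambda_\nu f^\nu$, where $\Box f^0=0$, $\Box f^\nu=(\nabla X^\nu)^\top\zeta$ and $f^\nu(0)=0$. We apply Lemma \ref{L3.2} to each of these terms, with $A$ running through the fields $\nabla X^{\nu'}$, and sum. This gives
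\[
\|(\nabla S)f\|_T\le15\veps\|x\|_0+75\veps^2\big(\|(\nabla S)f\|_T+\|\nabla x\|_T\big).
\]
By \eqref{C-4}, it follows that $\|(\nabla S)f\|_T\le\frac1{10}(\|x\|_0+\|\nabla x\|_T)$. On the other hand,
\[
\tfrac12\Box|x|^2=(\nabla S)f\cdot\nabla x-|\nabla x|^2 .
\]
Hence \eqref{B-6} yields
\[
\tfrac12|x_{i_0}(T)|^2+\|\nabla x\|_T^2\le\tfrac{11}{20}\|x\|_0^2+\tfrac3{20}\|\nabla x\|_T^2 ,
\]
and in particular
\begin{equation}\label{C-7}
\|\nabla x\|_T^2\le\tfrac23\|x\|_0^2,\qquad|x_{i_0}(T)|^2\le\tfrac{11}{10}\|x\|_0^2 .
\end{equation}

\smallskip
\noindent$\bullet$ (Continuity argument): Apply the first inequality in \eqref{C-7} to $x=X^\nu v$, for arbitrary $v\in\bbr^p$. In view of \eqref{B-6}, it says that
\[
(M_{\nabla X^\nu})_{i_0}(T)\preceq\tfrac23\sum_i\mu_i(0)X_i^\nu(0)^\top X_i^\nu(0).
\]
By \eqref{C-5}, both admissibility bounds hold at time $T$ with the extra factor $\frac23$, at every vertex. They therefore persist beyond $T$. They also hold for small $T$ and are closed conditions, so they hold for all $T$.

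We may now apply the second inequality in \eqref{C-7} to the columns of $(S-V)Y$, where $Y\in\St(j,p)$. We obtain
\[
\|S_i(t)-V\|_{(j)}\le\sqrt{1.1}\,\cD_j(\cS^\tin)\qquad\text{for all }i,\ j\text{ and }t\ge0 .
\]
This gives the bound on $\cD_j(\cS(t))$. For $j=1$, the right-hand side is below $\sqrt2$, so Lemma \ref{L2.1} gives exponential consensus. \qed

\section{Networks which fail to reach consensus}\label{sec:4}

In this section, we prove Theorem \ref{T1.2} and Corollary \ref{C1.1}. Until their proofs at the end, we take $n=p+1$, work with system \eqref{B-3}, and fix a diameter profile $(\Delta_j)$. The strategy is as follows.

\medskip
\noindent$\bullet$ Step A: By joining networks weakly, we show that the set of frames which can be approached as consensus limits is closed under midpoints (Section \ref{sec:4.1}).

\smallskip
\noindent$\bullet$ Step B: We find a frame close to a base frame $V$ from which repeated midpoints produce a whole noncontractible circle (Section \ref{sec:4.2}).

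\smallskip
\noindent$\bullet$ Step C: We place clusters along this circle and join them in a cycle (Section \ref{sec:4.3}).

\medskip
Denote the standard basis of $\bbr^{p+1}$ by $e_0,e_*,e_1,\dots,e_{p-1}$. Let $W_\phi$ be the rotation of the $(e_0,e_*)$-plane with $W_\phi e_0=e_0\cos\phi+e_*\sin\phi$. We set
\[
V:=[e_*,e_1,\dots,e_{p-1}],\qquad\Gamma(\phi):=W_\phi V,
\]
\[
\cB:=\{X\in\St(p,p+1):\|X-V\|_{(j)}\le\Delta_j/3\text{ for }1\le j\le p\}.
\]

\subsection{Reachable frames}\label{sec:4.1}

Let $\cR_0$ be the set of consensus limits of solutions to \eqref{B-3}, over all initial frames in $\cB$ and all connected weighted networks whose size is a power of two. Let $\cR$ be its closure. Networks with one vertex show that $\cB\subset\cR_0$.

Joining corresponding vertices in two copies of a network, with the same data on both, does not change the solution. Hence finitely many points of $\cR_0$ can always be realized by networks of equal size.

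\begin{lemma}\label{L4.1}
Let $\cN_1,\dots,\cN_\ell$ be connected networks with $N$ vertices each, carrying initial data whose solutions converge to consensus at $X_1,\dots,X_\ell$. Let $X_\alpha(\tau)$ solve \eqref{B-3} for weights $b_{\alpha\beta}$ on $\{1,\dots,\ell\}$, with $X_\alpha(0)=X_\alpha$. Join the first vertices of $\cN_\alpha$ and $\cN_\beta$ with weight $\veps Nb_{\alpha\beta}$, and fix $\tau>0$. Then, as $\veps\to0$, the solution on the joined network satisfies
\[
S_i(\tau/\veps)\to X_\alpha(\tau),\qquad\|S_i(\tau/\veps)-S_k(\tau/\veps)\|_\tF=\cO(\veps),\qquad i,k\in\cN_\alpha .
\]
\end{lemma}

This is a standard separation of time scales, and we prove it in Appendix \ref{sec:A}.

\begin{lemma}\label{L4.2}
The set $\cR$ has the following properties.
\begin{enumerate}
\item If $X,Y\in\cR$ and $X+Y$ has rank $p$, then $X\#Y\in\cR$.
\item If $Z$ is orthogonal and $ZV\in\cR$, then $H_eZH_eV\in\cR$ for every basis vector $e$.
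\end{enumerate}
\end{lemma}

\begin{proof}
For (1), continuity of the midpoint allows us to assume that $X,Y\in\cR_0$. Join two networks of equal size which realize them. By Lemmas \ref{L2.2} and \ref{L4.1}, with $\tau$ large and then $\veps$ small, all frames enter any prescribed Frobenius ball around $X\#Y$. By Lemma \ref{L2.1}, they converge to a common frame in that ball.

For (2), the map $X\mapsto H_eX(V^\top H_eV)$ commutes with the flow, preserves $\cB$, and sends $ZV$ to $H_eZH_eV$.
\end{proof}

We call $E_j$ an \emph{elementary factor at $j$} if $E_j=RP$, where $R$ and $P$ are rotations through angles of modulus less than $\pi/2$ in the following planes. The plane of $P$ is spanned by $e_0$ and $e_j$. The plane of $R$ is spanned by $e_j$ and a unit vector $c\in\operatorname{span}\{e_*,e_1,\dots,e_{j-1}\}$. The identity is such a factor.

\begin{lemma}\label{L4.3}
Suppose that $W_\phi E_1\cdots E_{p-1}V\in\cB$, where $E_j$ is an elementary factor at $j$ and $\pi/2<|\phi|<\pi$. Then $\cR$ contains the whole circle $\Gamma$.
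\end{lemma}

\begin{proof}
We remove the factors from right to left. Put $Z:=W_\phi E_1\cdots E_{j-1}$, and suppose that $ZRPV\in\cR$, where $E_j=RP$ has angles $\theta$ and $\psi$. Since $Z$ fixes $e_j$, Lemma \ref{L4.2}(2) with $e=e_j$ gives $ZR^{-1}P^{-1}V\in\cR$. The matrix $\frac12(RP+R^{-1}P^{-1})$ acts by
\[
c\mapsto(\cos\theta)c,\qquad e_j\mapsto(\cos\theta\cos\psi)e_j,\qquad x\mapsto x\quad\text{for }x\perp e_0,c,e_j .
\]
It thus preserves $e_0^\perp$, which is the range of $V$, and it is symmetric positive definite there. So the midpoint of the two frames is $ZV$, and $ZV\in\cR$.

By induction, $\Gamma(\phi)\in\cR$. Taking $e=e_0$ gives $\Gamma(-\phi)\in\cR$, and also $\Gamma(0)=V\in\cR$. These three points cut the circle into arcs shorter than $\pi$. The midpoint operation bisects such arcs, and $\cR$ is closed.
\end{proof}

\subsection{Reaching a noncontractible circle}\label{sec:4.2}

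We now construct a product of elementary factors which cancels a large rotation $W_\phi$ and has only a small effect otherwise.

We use a classical formula for products of reflections (cf.\ \cite{SV}). If $Y$ has nonzero columns $y_1,\dots,y_d$, and $\sT$ is the lower triangular matrix with $\sym\sT=Y^\top Y$, then
\begin{equation}\label{D-1}
H_{y_d}\cdots H_{y_1}=I-2Y\sT^{-1}Y^\top .
\end{equation}
Indeed, when the reflections are applied in turn to $x$, the $j$-th one subtracts $2c_jy_j$, where $|y_j|^2c_j=y_j\cdot x-2\sum_{i<j}(y_j\cdot y_i)c_i$. This is the system $\sT c=Y^\top x$.

Let $k\ge2$ and $b\ge1$ be integers, and put $d:=kb$. Let $\beta_1,\dots,\beta_b\ge0$, and set $\beta_a:=0$ for all other integers $a$. We define $d\times d$ matrices by
\[
\sP_{ij}:=\beta_{i-j},\qquad K:=\sP-\sP^\top,\qquad\sT:=I-\sP ,
\]
and we assume that
\begin{equation}\label{D-2}
\sum_a\beta_a=0.9,\qquad\|K\|\le0.01 .
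\end{equation}
Since $\|\sP\|\le0.9$, we have $\|\sT^{-1}\|\le10$ and $0.1I\preceq\sym\sT\preceq1.9I$. Write $\sym\sT=U^\top U$, where $U$ is upper triangular with positive diagonal entries $\alpha_j$. Its columns $u_j$ are unit vectors. Finally, put
\[
\Omega:=-H_{u_d}\cdots H_{u_1},\qquad f_j:=-H_{u_j}e_j=2\alpha_ju_j-e_j,\qquad F:=[f_1,\dots,f_d].
\]
The next lemma says that $F$ is almost singular for large $k$, although $\Omega-I$ is as small as $K$.

\begin{lemma}\label{L4.4}
Under \eqref{D-2}, the following assertions hold.
\begin{enumerate}
\item $\Omega-I=U\sT^{-1}KU^{-1}$, and $\|U\sT^{-1}\|\|U^{-1}\|\le44$.
\item $\alpha_j^2\ge3/4$ for all $j$, and $\|F\|\le4$.
\item There is a unit vector $\xi$ with $|F\xi|\le\sqrt k\,(1.1)^{1-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{D-1}, $\Omega-I=2U\sT^{-1}(U^\top U-\sT)U^{-1}$, and $2(U^\top U-\sT)=K$. The product of the norms is at most $10\sqrt{19}<44$.

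(2) Assertion (1) also holds for the leading $j\times j$ corners of $U$, $\sT$ and $K$. The corresponding product of reflections, with its minus sign, sends $e_j$ to $f_j$. Hence $4(1-\alpha_j^2)=|f_j-e_j|^2\le(0.44)^2$. Also, $\|F\|\le2\|U\|+1\le4$.

(3) For $i<j$, put $n_{ij}:=-U_{ij}$. The $(i,j)$ entry of $U^\top U=\sym\sT$ reads
\[
\alpha_in_{ij}=\tfrac12\beta_{j-i}+\sum_{l<i}n_{li}n_{lj}.
\]
Since $0<\alpha_i\le1$, induction on $i$ gives $n_{ij}\ge\frac12\beta_{j-i}\ge0$. We insert this bound into the right-hand side. For $j>b$, we obtain
\begin{equation}\label{D-3}
2\sum_{i=j-b}^{j-1}n_{ij}\ge\sum_a\beta_a+\frac12\sum_{a'<a}\beta_{a'}\beta_a=0.9+\frac14\Big(0.81-\sum_a\beta_a^2\Big)\ge1.1,
\end{equation}
where we used $\beta_a\le\|K\|\le0.01$.

Now let $y$ solve the triangular system $F^\top y=(1,\dots,1)^\top$, that is,
\[
(2\alpha_j^2-1)y_j=1+2\alpha_j\sum_{i<j}n_{ij}y_i .
\]
Since $0<2\alpha_j^2-1\le\alpha_j\le1$, we find inductively that $y_j\ge1+2\sum_{i<j}n_{ij}y_i\ge1$. By \eqref{D-3}, $y_j\ge(1.1)^l$ whenever $j>lb$. Thus $|y|\ge\sqrt b\,(1.1)^{k-1}$, whereas $|F^\top y|=\sqrt{kb}$. This bounds the smallest singular value of $F$.
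\end{proof}

\begin{lemma}\label{L4.5}
There are absolute constants $\delta_0,C_0>0$ with the following property. Suppose that \eqref{D-2} holds with $\delta:=1/k\le\delta_0$, and that $J:=\delta^{-8}$ satisfies $Jd\le p-1$. Then there exist elementary factors $E_j$ and an angle $\phi$ with $\pi/2<|\phi|<\pi$ such that
\[
\big\|W_\phi E_1\cdots E_{p-1}-I_2\oplus\Omega^{\oplus J}\oplus I_{p-1-Jd}\big\|_\tF\le C_0\delta .
\]
\end{lemma}

The proof is in Appendix \ref{sec:B}. There, the vector $\xi$ is used to build a block of $d$ factors which turns the $(e_0,e_*)$-plane by about $2/J$, and this block is repeated $J$ times. It remains to fit the coefficients $\beta_a$ to the given profile.

\begin{proposition}\label{P4.1}
If \eqref{A-4} holds with a sufficiently large absolute constant $C_*$, then $\cR$ contains $\Gamma$.
\end{proposition}

\begin{proof}
If $\Delta_1\ge6$, then $\Gamma\subset\cB$, because $\|\Gamma(\phi)-V\|_\tF\le2$. So let $\Delta_1<6$, and put $\sigma_j:=\Delta_j/\sqrt j$. With $c_0:=\min\{\delta_0/6,1/(12C_0),1/12\}$, choose $\delta=2^{-h}$, with $h$ an integer, such that $c_0\Delta_1/2<\delta\le c_0\Delta_1$. We set
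\[
J:=\delta^{-8},\qquad\mathcal I:=\{l\in\mathbb Z:l>h,\ 4^lJ\le p\},\qquad\Sigma:=\sum_{l\in\mathcal I}\sigma_{4^lJ}.
\]
Since $\sigma_j$ is nonincreasing and $4^{h+1}J=4\delta^{-10}$, we have
\[
C_*\le\sum_{j=1}^p\frac{\sigma_j}j\le\Delta_1\big(1+\log(4\delta^{-10})\big)+3\Sigma .
\]
The first term on the right is bounded by an absolute constant, because $\Delta_1<6$ and $\delta>c_0\Delta_1/2$. We fix $C_*$ so large that $\Sigma\ge2\cdot10^4$. In particular, $\mathcal I$ is nonempty.

Let $d:=2^{\max\mathcal I}$, $k:=1/\delta$ and $b:=\delta d$. Then $Jd\le p-1$. For each $l\in\mathcal I$, put $r:=2^{-l}d$, and spread the mass $m_l:=0.9\,\sigma_{4^lJ}/\Sigma$ uniformly over $\{r,\dots,2r-1\}\subset\{1,\dots,b\}$. This defines coefficients $\beta_a$ with sum $0.9$.

Accordingly, $K=\sum_lm_lK_l$. Here $\|K_l\|_\tF^2\le2d/r=2^{l+1}$, and $K_l$ is a finite section of a Toeplitz operator whose symbol has modulus
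\[
\frac2r\Big|\sum_{a=r}^{2r-1}\sin a\theta\Big|\le2\min\Big\{2r|\theta|,\frac\pi{r|\theta|}\Big\},\qquad0<|\theta|\le\pi .
\]
The sum of the right-hand side over all powers of two $r$ is at most $22$. Therefore
\begin{equation}\label{D-4}
\Big\|\sum_{l\in\mathcal I'}m_lK_l\Big\|\le22\max_{l\in\mathcal I'}m_l\qquad\text{for every nonempty }\mathcal I'\subset\mathcal I .
\end{equation}
In particular, $\|K\|\le22\Delta_1/\Sigma\le0.01$, so \eqref{D-2} holds.

Now fix $j$. For the indices with $4^lJ>j$, we use \eqref{D-4} and $m_l\le\sigma_j/\Sigma$. For the other indices, we use
\[
m_l\|K_l^{\oplus J}\|_\tF\le\frac{\sigma_{4^lJ}\sqrt{2^{l+1}J}}\Sigma\le2^{(1-l)/2}\frac{\Delta_j}\Sigma .
\]
By \eqref{B-1}, these bounds give $\|K^{\oplus J}\|_{(j)}\le26\Delta_j/\Sigma$. Together with Lemma \ref{L4.4}(1), this shows that the product in Lemma \ref{L4.5} satisfies
\[
\|W_\phi E_1\cdots E_{p-1}V-V\|_{(j)}\le\frac{44\cdot26}\Sigma\Delta_j+C_0\delta\le\frac{\Delta_j}3 .
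\]
Lemma \ref{L4.3} completes the proof.
\end{proof}

\subsection{A trapping network}\label{sec:4.3}

We say that a network \emph{traps} an ensemble $\cS^*$ if there exist $\eta_0,t_1>0$ with the following property. Every $C^1$ curve $\cS:[0,\infty)\to\St(p,p+1)^N$ with
\begin{equation}\label{D-5}
|\cS(0)-\cS^*|_\infty\le\eta_0,\qquad\sup_{t\ge0}|\dot\cS-\Phi(\cS)|_\infty\le\eta_0
\end{equation}
satisfies $\cD_1(\cS(t))\ge\sqrt2$ for all $t\ge t_1$. This property survives a small change of the weights. It also survives multiplication of all weights by a positive number.

\begin{proposition}\label{P4.2}
If $\cR$ contains $\Gamma$, then some connected unweighted graph traps an ensemble whose frames all lie in $\cB$.
\end{proposition}

\begin{proof}
$\bullet$ (The topological obstruction): Let $\mathcal M$ be the open set of $(p+1)\times p$ matrices of rank $p$. The polar factor retracts $\mathcal M$ onto $\St(p,p+1)$, which is identified with $\textup{SO}(p+1)$ by $Z\mapsto ZV$. A full turn in one plane is not contractible in $\textup{SO}(p+1)$. Hence $\Gamma$ is not contractible in $\mathcal M$.

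A segment between two frames at distance less than $2$ lies in $\mathcal M$. We call a closed polygon with frames as vertices \emph{essential} if it lies in $\mathcal M$ and is not contractible there. The vertices of an essential polygon satisfy $\cD_1\ge\sqrt2$. Otherwise, by \eqref{B-2}, the polygon would lie in the convex set $\{X:\sym(X_1^\top X)\succ0\}\subset\mathcal M$, where $X_1$ is one of its vertices.

\smallskip
\noindent$\bullet$ (A weighted network): Choose $X_\alpha\in\cR_0$, for $\alpha\in\mathbb Z/100\mathbb Z$, so close to $\Gamma(2\pi\alpha/100)$ that their polygon is essential and $\sum_\alpha\|X_\alpha-X_{\alpha+1}\|_\tF^2<\frac12$. This is possible since $4\pi^2/100<\frac12$. Under the flow on the cycle with unit weights, this sum does not increase, so the polygon remains essential.

Apply Lemma \ref{L4.1} to this cycle, with $\tau=1$ and clusters of size $N$, and let $\cS^*$ be the resulting initial ensemble. Fix $\veps$ small. At time $t_1=1/\veps$, the polygon through the $100$ joined vertices is essential, and
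\[
\cV\le\veps N\big(\tfrac12+o(1)\big)+\cO(\veps^2)<\veps N .
\]
By Gr\"onwall's inequality, both facts remain true at time $t_1$ for all curves satisfying \eqref{D-5}, provided that $\eta_0$ is small.

By Sard's theorem, $\cV$ has a regular value $v\in(\veps N,2\veps N)$. Its gradient is bounded away from zero on the compact set $\{\cV=v\}$. After decreasing $\eta_0$, we thus have $\frac{\d}{\d t}\cV<0$ on this set along any such curve. So $\cV<v$ for all $t\ge t_1$. Each edge of the cycle has weight $\veps N$, and therefore has length below $\sqrt2$ at these times. The polygon stays essential, and the network traps $\cS^*$.

\smallskip
\noindent$\bullet$ (Removal of the weights): After perturbing and rescaling the positive weights, we may assume that all $w_{ik}$ are integers. Replace each vertex $i$ by a clique of size $M>\max w_{ik}$, with all initial frames equal to $S_i^*$. Join the cliques $i$ and $k$ by a $w_{ik}$-regular bipartite graph. The new graph is connected and unweighted.

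Consider a curve satisfying \eqref{D-5} for the new graph, with a tolerance $\eta_1<1/4$. Let $r(t)$ be the largest Frobenius diameter of a clique, and let $\hat\cS$ consist of one representative from each clique. For a vertex $x$ in the clique $i$, with mean $\bar S_i$, equation \eqref{B-5} gives
\[
\big\|\dot S_x-M(\bar S_i-S_x)-\Phi_i(\hat\cS)\big\|_\tF\le\tfrac12Mr^2+Cr+\eta_1 .
\]
Here $\Phi$ belongs to the weighted network, and $C$ does not depend on $M$. It follows that, almost everywhere,
\[
\dot r\le-Mr+Mr^2+2Cr+2\eta_1 .
\]
Fix $M\ge4C+4$. Then $\dot r\le-2r+2\eta_1$ while $r\le\frac12$. Since $r(0)\le2\eta_1$, we get $r\le2\eta_1$ for all time. For small $\eta_1$, the curve $\hat\cS$ thus satisfies \eqref{D-5} for the weighted network, and so $\cD_1(\hat\cS(t))\ge\sqrt2$ for $t\ge t_1$.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.2})}: First, let $n=p+1$. Propositions \ref{P4.1} and \ref{P4.2} provide a graph $(a_{ik})$ such that the weights $a_{ik}/N$ trap an ensemble $\cS^*$ with $\cD_j(\cS^*)\le\frac23\Delta_j$. Let $\eta_0$ be the corresponding tolerance, and put
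\[
\cU:=\big\{\cS:|\cS-\cS^*|_\infty<\min\{\eta_0/2,\Delta_1/6\}\big\}.
\]
Then $\cD_j<\Delta_j$ on $\cU$. In the time variable $\kappa t$, system \eqref{A-1} reads $S_i'=\Phi_i(\cS)+S_i\Xi_i/\kappa$. Hence \eqref{D-5} holds for any $\eta\le\eta_0$, and \eqref{A-5} follows. For $n>p+1$, we append zero rows to all frames. This preserves both the equations and the diameters. \qed

\medskip
\noindent\textbf{(Proof of Corollary \ref{C1.1})}: Put $\ell:=\min\{q,\log(p+1)\}$. If the Schatten $q$-diameter is $r$, H\"older's inequality gives $\cD_j\le rj^{1/2-1/q}$. The sum in \eqref{A-3} is then at most $r\min\{1+q,1+\log p\}\le2r\ell$. Theorem \ref{T1.1} yields the lower bound.

For the upper bound, let $p':=\min\{p,\lfloor e^q\rfloor\}$, with $p'=p$ if $q=\infty$. Then $\sum_{j\le p'}1/j\ge\log(p'+1)\ge\ell$. We apply Theorem \ref{T1.2} on $\St(p',n-p+p')$, with $\Xi_i=0$ and $\Delta_j=C_*\sqrt j/\ell$. The initial Schatten $q$-diameter is at most $(p')^{1/q}C_*/\ell\le eC_*/\ell$. The map $S\mapsto S\oplus I_{p-p'}$ carries this solution to a solution on $\St(p,n)$ with the same distances. \qed

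\section{The second-order model}\label{sec:5}

In this section, we show that for small inertia, solutions to \eqref{A-6} satisfy \eqref{D-5} after a short initial layer. Solutions with tangent initial velocities remain on the Stiefel manifold by \cite[Lemma 2.3]{HKK}.

\medskip
\noindent\textbf{(Proof of Theorem \ref{T1.3})}: As before, it suffices to consider $n=p+1$. We keep the graph, $\Phi$, $\eta_0$ and $\cU$ from the proof of Theorem \ref{T1.2}. Let a prime denote the derivative in $\tau:=\kappa t/\gamma$, and put
\[
\veps:=m\kappa/\gamma^2\le\eta,\qquad\hat\Xi_i:=\Xi_i/\kappa,\qquad Z:=\cS'-\Phi(\cS).
\]
Then \eqref{A-6} becomes
\[
\veps Z_i'+Z_i=S_i\hat\Xi_i+\veps\big[2S_i'\hat\Xi_i-S_i\hat\Xi_iS_i^\top S_i'+S_i(S_i')^\top S_i\hat\Xi_i-S_i(S_i')^\top S_i'-\Phi_i(\cS)'\big].
\]
Initially, $|Z|_\infty\le z_0:=1+\max|\Phi|_\infty$. Let $\eta\le1$. While $|Z|_\infty\le z_0+1$, the right-hand side is bounded by $C\eta$, with $C$ depending only on the graph and on $p$. If $C\eta<1$, variation of constants and continuity give
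\[
|Z(\tau)|_\infty\le z_0e^{-\tau/\veps}+C\eta,\qquad\tau\ge0 .
\]
Thus $\cS$ moves by $\cO(\sqrt\eta)$ on $[0,\sqrt\eta]$, and afterwards $|Z|_\infty\le z_0e^{-1/\sqrt\eta}+C\eta$. For small $\eta$, the curve $\tau\mapsto\cS(\sqrt\eta+\tau)$ satisfies \eqref{D-5}. This proves \eqref{A-5}. \qed

\section{Conclusion}\label{sec:6}

We have determined, up to an absolute constant, which bounds on the diameters $\cD_1,\dots,\cD_p$ force a homogeneous ensemble on $\St(p,n)$ with $n>p$ to reach consensus on every connected network. The deciding quantity is $\sum_jj^{-3/2}\cD_j$. In particular, the Frobenius norm in the theorem of Ha, Kang and Kim can be replaced by the Schatten $q$-norm for finite $q\ge2$, with a dimension-free threshold of order $1/q$. No such threshold exists for the operator norm. For $n=p+1$, the obstruction is stable under small perturbations of the data, the frequencies and the inertia.

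Three questions remain. We have not optimized the constants, and the gap between $1/1200$ and $C_*$ is large. We give no bound on the number of agents in our examples. Finally, condition \eqref{A-3} takes the maximum over pairs of agents before summing over $j$, and we do not know whether it suffices that each difference $S_i^\tin-S_k^\tin$ separately has small Matsaev norm.

\appendix

\section{Proof of Lemma \ref{L4.1}}\label{sec:A}

The case $N=1$ is a change of the time variable, so let $N\ge2$. Let $\bar S_\alpha$ be the mean of the frames in $\cN_\alpha$, and put
\[
\varrho_\alpha^2:=\sum_{i\in\cN_\alpha}\|S_i-\bar S_\alpha\|_\tF^2,\qquad\varrho:=\max_\alpha\varrho_\alpha .
\]
Let $\Phi^b$ be the polynomial vector field \eqref{B-3} for the weights $b_{\alpha\beta}$, and let $\lambda>0$ be the smallest spectral gap of the clusters. Using \eqref{B-5} for the edges inside each cluster, we obtain
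\begin{equation}\label{X-1}
\dot\varrho_\alpha\le-\lambda\varrho_\alpha+C\varrho_\alpha^2+C\veps,\qquad\big\|\dot{\bar S}_\alpha-\veps\Phi_\alpha^b(\bar S_1,\dots,\bar S_\ell)\big\|_\tF\le C(\varrho^2+\veps\varrho),
\end{equation}
where $C$ is independent of $\veps$.

Fix $0<\theta<\lambda/(2C)$. For $\veps=0$, there is a time $t_0$ at which $\varrho<\theta$ and $\|\bar S_\alpha-X_\alpha\|_\tF<\theta$ for all $\alpha$. By continuous dependence, the same holds for small $\veps$. If also $C\veps<\lambda\theta/2$, the first inequality in \eqref{X-1} keeps $\varrho$ below $\theta$ and gives
\[
\varrho(t)\le\theta e^{-\lambda(t-t_0)/2}+2C\veps/\lambda,\qquad t\ge t_0 .
\]
In particular, $\varrho(\tau/\veps)=\cO(\veps)$.

The error in the second inequality of \eqref{X-1} now has integral $\cO(\theta^2+\veps)$ over $[t_0,\tau/\veps]$. Since $\Phi^b$ is Lipschitz on bounded sets, Gr\"onwall's inequality in the time $\veps t$ yields
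\[
\limsup_{\veps\to0}\|\bar S_\alpha(\tau/\veps)-X_\alpha(\tau)\|_\tF\le C_\tau\theta ,
\]
with $C_\tau$ independent of $\theta$. Letting $\theta\to0$ completes the proof. \qed

\section{Proof of Lemma \ref{L4.5}}\label{sec:B}

All implicit constants in this appendix are absolute. In particular, they do not depend on $d$. We first work in $\bbr^2\oplus\bbr^d$, with basis $e_0,e_*,e_1,\dots,e_d$, and we write $\sQ:=I-e_0e_0^\top$.

\medskip
\noindent$\bullet$ (A product of plane rotations): Let $\tilde F$ have unit columns $\tilde f_1,\dots,\tilde f_d\perp e_0$, with $\|\tilde F\|\le5$, and let $t\in\bbr^d$ satisfy $|t|\le\frac1{10}$. Let $\Pi_j$ be the rotation of the $(e_0,\tilde f_j)$-plane with $\Pi_je_0=e_0\cos t_j+\tilde f_j\sin t_j$. We claim that $\Pi:=\Pi_1\cdots\Pi_d$ satisfies
\begin{equation}\label{Y-1}
e_0\cdot\Pi e_0=1-\cO(|t|^2),\qquad\sQ\Pi e_0=\tilde Ft+\cO(|t|^3),\qquad\|\sQ(\Pi-I)\sQ\|_\tF=\cO(|t|^2).
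\end{equation}
We have $\sQ(\Pi_j-I)=\tilde f_jz_j^\top$, where $z_j:=e_0\sin t_j-(1-\cos t_j)\tilde f_j$ and $|z_j|\le|t_j|$. With $\Pi^{(j)}:=\Pi_{j+1}\cdots\Pi_d$, telescoping gives
\begin{equation}\label{Y-2}
\sQ(\Pi-I)=\tilde FZ,\qquad\text{where the $j$-th row of $Z$ is }z_j^\top\Pi^{(j)}.
\end{equation}
Hence $|\sQ\Pi e_0|\le5|t|\le\frac12$. This remains true as $t$ is scaled down to zero, so $e_0\cdot\Pi e_0$ is positive. The first estimate in \eqref{Y-1} follows. By orthogonality, we also have $|\sQ\Pi^\top e_0|=|\sQ\Pi e_0|\le5|t|$. The same bounds hold for every $\Pi^{(j)}$, and therefore
\[
z_j^\top\Pi^{(j)}e_0=t_j+\cO(|t_j||t|^2),\qquad|z_j^\top\Pi^{(j)}\sQ|=\cO(|t_j||t|).
\]
Inserting these relations into \eqref{Y-2} proves the other two estimates.

\medskip
\noindent$\bullet$ (Definition of one block): If $\delta_0$ is small, Lemma \ref{L4.4} gives a unit vector $\xi\in\bbr^d$ with $|F\xi|\le\delta^2$. We set
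\[
a:=\delta^5\xi,\qquad t:=2\delta^3\xi,\qquad v_j:=u_j+(a\cdot u_j)e_* ,
\]
and we define
\[
\tilde\Omega_0:=I,\qquad\tilde\Omega_j:=H_{v_j}H_{e_j}\tilde\Omega_{j-1},\qquad\tilde f_j:=\tilde\Omega_je_j=\frac{2\alpha_j}{|v_j|^2}v_j-e_j .
\]
The last equality holds because $\tilde\Omega_{j-1}$ fixes $e_0,e_j,\dots,e_d$. For the same reason,
\[
R_j:=\tilde\Omega_{j-1}^\top\tilde\Omega_j=H_{\tilde\Omega_{j-1}^\top v_j}H_{e_j}
\]
is a rotation in a plane which contains $e_j$ and lies in $\operatorname{span}\{e_*,e_1,\dots,e_j\}$. The cosine of its angle is $2\alpha_j^2/|v_j|^2-1$. This is positive, since $\alpha_j^2\ge\frac34$ and $|v_j|^2\le1+\delta^{10}$.

Let $P_j$ be the rotation of the $(e_0,e_j)$-plane with $P_je_0=e_0\cos t_j+e_j\sin t_j$. Then $R_jP_j$ is an elementary factor at $j$. Since $\tilde\Omega_jP_j\tilde\Omega_j^\top=\Pi_j$, we have
\begin{equation}\label{Y-3}
g:=R_1P_1\cdots R_dP_d=\Pi\,\tilde\Omega_d .
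\end{equation}

\medskip
\noindent$\bullet$ (Estimate of one block): The matrix with columns $v_j$ is $\tilde U=U+e_*a^\top U$. Hence
\[
\tilde F=F+e_*a^\top(F+I)+\cO(\delta^{10})
\]
in the operator norm. In particular, $\|\tilde F\|\le5$. Since $a\cdot t=2\delta^8$ and $|Ft|\le2\delta^5$, relations \eqref{Y-1} and \eqref{Y-3} give
\begin{equation}\label{Y-4}
\begin{gathered}
e_0\cdot ge_0=1-\cO(\delta^6),\qquad\sQ ge_0=Ft+2\delta^8e_*+\cO(\delta^9),\\
\|\sQ(g-\tilde\Omega_d)\sQ\|_\tF=\cO(\delta^6).
\end{gathered}
\end{equation}
The reflection $H_{e_j}$ commutes with $H_{v_i}$ for $i<j$. So \eqref{D-1} gives
\[
\tilde\Omega_d=(I-2\tilde U\tilde\sT^{-1}\tilde U^\top)\big(I_2\oplus(-I_d)\big),
\]
where $\tilde\sT$ is lower triangular and $\sym\tilde\sT=\sym\sT+U^\top aa^\top U$. Thus $\|\tilde\sT-\sT\|_\tF=\cO(\delta^{10})$. It follows that $\tilde\Omega_de_*=e_*+\cO(\delta^5)$, and that the $\bbr^d$-block of $\tilde\Omega_d$ differs from $\Omega$ by $\cO(\delta^{10})$ in the Frobenius norm.

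Write $g$ in blocks $g_{11},g_{12},g_{21},g_{22}$ with respect to $\bbr^2\oplus\bbr^d$. Orthogonality gives $\|g_{12}\|_\tF=\|g_{21}\|_\tF$. Together with \eqref{Y-4}, we obtain
\begin{equation}\label{Y-5}
\|g_{12}\|_\tF=\|g_{21}\|_\tF=\cO(\delta^5),\qquad\|g_{22}-\Omega\|_\tF=\cO(\delta^6).
\end{equation}
Since $g_{11}^\top g_{11}=I_2-g_{21}^\top g_{21}$, the block $g_{11}$ is within $\cO(\delta^{10})$ of an orthogonal matrix. Its diagonal entries are close to one, and $e_*\cdot ge_0=2\delta^8+\cO(\delta^9)$. Therefore, on $\bbr^2$,
\begin{equation}\label{Y-6}
g_{11}=W_\omega+\cO(\delta^{10}),\qquad\omega=2\delta^8+\cO(\delta^9).
\end{equation}

\medskip
\noindent$\bullet$ (Composition of $J$ blocks): For $1\le l\le J$, let $g^{(l)}$ act as $g$ on the coordinates $e_0,e_*,e_{(l-1)d+1},\dots,e_{ld}$ of $\bbr^{p+1}$, and let it fix the other coordinates. Then
\[
G:=g^{(1)}\cdots g^{(J)}=E_1\cdots E_{p-1}
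\]
is a product of elementary factors, with $E_j=I$ for $j>Jd$. Label the $(e_0,e_*)$-plane by $0$, and the $J$ coordinate groups by $1,\dots,J$. Direct multiplication shows that the nonzero blocks of $G$ on these coordinates are
\[
G_{00}=g_{11}^J,\qquad G_{0l}=g_{11}^{l-1}g_{12},\qquad G_{l0}=g_{21}g_{11}^{J-l},\qquad G_{ll}=g_{22},
\]
\[
G_{ll'}=g_{21}g_{11}^{l'-l-1}g_{12}\qquad(1\le l<l'\le J).
\]
Since $\|g_{11}\|\le1$ and $J=\delta^{-8}$, estimates \eqref{Y-5} and \eqref{Y-6} yield
\[
\big\|G-W_{J\omega}(I_2\oplus\Omega^{\oplus J}\oplus I)\big\|_\tF=\cO\big(J\delta^{10}+\sqrt J\delta^5+\sqrt J\delta^6\big)=\cO(\delta).
\]
Finally, $J\omega=2+\cO(\delta)$ lies in $(\pi/2,\pi)$ if $\delta_0$ is small. The choice $\phi:=-J\omega$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{CGHS} S. Chen, A. Garcia, M. Hong and S. Shahrampour, \emph{On the local linear rate of consensus on the Stiefel manifold}, arXiv:2101.09346.

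\bibitem{CT} A. Culiuc and S. Treil, \emph{The Carleson embedding theorem with matrix weights}, arXiv:1508.01716.

\bibitem{QN} \emph{Equilibria and synchronization of quantum oscillator networks}, preprint (2026), arXiv:2612.16360.

\bibitem{GK} I. C. Gohberg and M. G. Kre\u{\i}n, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, 1970.

\bibitem{HKK} S.-Y. Ha, M. Kang and D. Kim, \emph{Emergent behaviors of high-dimensional Kuramoto models on Stiefel manifolds}, Automatica \textbf{136} (2022), 110072. Statement numbers refer to the arXiv version.

\bibitem{KS} D. Kim and W. Shim, \emph{Asymptotic stability of the high-dimensional Kuramoto model on Stiefel manifolds}, arXiv:2412.18923.

\bibitem{Ku} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence}, Springer, 1984.

\bibitem{LS} C. Lageman and Z. Sun, \emph{Consensus on spheres: convergence analysis and perturbation theory}, Proc. 55th IEEE Conference on Decision and Control, 2016.

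\bibitem{Lo} M. A. Lohe, \emph{Non-Abelian Kuramoto models and synchronization}, J. Phys. A \textbf{42} (2009), 395101.

\bibitem{Ma} J. Markdahl, \emph{A geometric obstruction to almost global synchronization on Riemannian manifolds}, arXiv:1808.00862.

\bibitem{MTG} J. Markdahl, J. Thunberg and J. Gon\c{c}alves, \emph{High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally}, Automatica \textbf{113} (2020), 108736.

\bibitem{MB} A. D. McRae and N. Boumal, \emph{Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs}, arXiv:2307.02941.

\bibitem{Mei} T. Mei, \emph{Notes on matrix valued paraproducts}, Indiana Univ. Math. J. \textbf{55} (2006), 747--760.

\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg, \emph{Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts}, J. Reine Angew. Math. \textbf{542} (2002), 147--171.

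\bibitem{SV} R. Schreiber and C. Van Loan, \emph{A storage-efficient WY representation for products of Householder transformations}, SIAM J. Sci. Statist. Comput. \textbf{10} (1989), 53--57.

\bibitem{TAV} R. Tron, B. Afsari and R. Vidal, \emph{Riemannian consensus for manifolds with bounded curvature}, IEEE Trans. Automat. Control \textbf{58} (2013), 921--934.

\end{thebibliography}

\end{document}
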